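# Sharp convergence rates for the discrete active set in optimal control of the Poisson equation with control constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Hinze's discretization of control constrained problems the boundary of the discrete active set is not tied to the mesh, and a one-dimensional experiment suggested that it converges quadratically. We determine its worst-case order for linear finite elements on quasi-uniform meshes of convex polygons and polyhedra. The setting is distributed control of the Poisson equation with nonzero constant bounds, a locally Hölder continuous target, and a nonempty free boundary on which the gradient of the adjoint state does not vanish. The order is $h^2|\ln h|^{1/2}$ in measure and $h^2|\ln h|$ in the Hausdorff distance. Both orders are attained for every problem of this class, on meshes which differ from uniform refinements in a vanishing fraction of the elements. For the Hausdorff distance one sequence of meshes serves for all these problems at once. For the measure no such sequence exists.

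**Key words.** Variational discretization, active set, lower bounds, logarithmic factors

**AMS subject classification.** 49M25, 49N10, 65N15, 65N30

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron, and let $S:=(-\Delta)^{-1}$ with homogeneous Dirichlet conditions. We study the problem

$$\min_{u\in U_{\rm ad}}\ \frac12\|Su-z\|_0^2+\frac\alpha2\|u\|_0^2,\qquad U_{\rm ad}=\{u\in L^2(\Omega);\ u_a\le u\le u_b\}.\tag{1}$$

Here $\|\cdot\|_k$ is the norm of $H^k(\Omega)$, $z\in L^2(\Omega)$, $\alpha>0$, and $-\infty\le u_a<u_b\le\infty$ are constants.

The concept of Hinze [9], now called variational discretization, replaces $S$ by its Galerkin approximation $S_h$ in the space $Y_h\subset H_0^1(\Omega)$ of linear finite elements and keeps $U_{\rm ad}$. With $P$ denoting pointwise projection, the two optimal controls satisfy

$$\begin{aligned}u^*&=P_{[u_a,u_b]}\,q,& q&:=-\tfrac1\alpha S(Su^*-z),\\ u_h^*&=P_{[u_a,u_b]}\,q_h,& q_h&:=-\tfrac1\alpha S_h(S_hu_h^*-z).\end{aligned}\tag{2}$$

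The active set and the free boundary are

$$\mathcal A:=\{q\le u_a\}\cup\{q\ge u_b\},\qquad \Gamma:=\{q=u_a\}\cup\{q=u_b\}.$$

The sets $\mathcal A_h$ and $\Gamma_h$ are defined in the same way from $q_h$.

**Definition 1.1.** Problem (1) is called *regular* if $z$ is locally Hölder continuous, $u_a\ne0\ne u_b$, $\Gamma\neq\emptyset$, and $\nabla q\ne0$ on $\Gamma$.

For a regular problem $q$ belongs to $H^2(\Omega)\cap H_0^1(\Omega)\cap C^{2,\gamma}_{\rm loc}(\Omega)$ for some $\gamma>0$. Hence $\Gamma$ is a compact $C^2$ hypersurface without boundary in $\Omega$.

**Example 1.2.** Let $z\equiv1$, $u_a=-\infty$ and $u_b=t/\alpha$, where $t\in(0,\max S1)$ is a regular value of $S1$. For $\alpha\to\infty$ one has $\alpha q\to S1$ in $C(\bar\Omega)\cap C^1_{\rm loc}(\Omega)$. The problem is therefore regular for large $\alpha$.

In [9] it is proved that $\|u^*-u_h^*\|_0=\mathcal O(h^2)$. Section 4 of that paper suggests, on the evidence of a computation in one dimension, that $\Gamma_h$ also converges quadratically. We show that in two and three dimensions this fails on suitable meshes for every regular problem, and we find the orders that hold instead. Below, $\triangle$ denotes the symmetric difference and $\operatorname{dist}_H$ the Hausdorff distance.

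**Main result:** The following estimates hold for sufficiently small $h$. The constants and the threshold for $h$ may depend on the problem.

**(A)** For every regular problem and every quasi-uniform family of meshes,
$$|\mathcal A\triangle\mathcal A_h|\le Ch^2|\ln h|^{1/2},\qquad \operatorname{dist}_H(\Gamma,\Gamma_h)\le Ch^2|\ln h|.$$

**(B)** For every regular problem there is a quasi-uniform sequence of meshes with
$$|\mathcal A\triangle\mathcal A_h|\ge ch^2|\ln h|^{1/2}.$$

**(C)** There is one quasi-uniform sequence of meshes, independent of $z,\alpha,u_a,u_b$, on which every regular problem satisfies
$$\operatorname{dist}_H(\Gamma,\Gamma_h)\ge ch^2|\ln h|,\qquad \|u^*-u_h^*\|_\infty\ge ch^2|\ln h|.$$

The meshes in (B) and (C) arise from the uniform refinements of an arbitrary initial triangulation by splitting a fraction $\mathcal O(h^\eta)$, $\eta>0$, of the elements once. We also obtain the sharp order of the displacement of $\Gamma_h$ in every space $L^s(\Gamma)$, and we show that the meshes in (B) must depend on the problem.

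In the literature, estimates for discrete free boundaries are commonly derived from a maximum norm estimate and a nondegeneracy condition. See Nochetto [13], and Deckelnick/Hinze [5] for bang-bang controls. For problem (1) this argument gives $h^2|\ln h|$ for both quantities in (A), so the Hausdorff bound in (A) is standard. The bound for the measure rests on an estimate of order $h^2|\ln h|^{1/2}$ for the finite element error on a hypersurface. The closest estimates known to us carry a full logarithm; see Horger/Melenk/Wohlmuth [10, Theorem 5.1], who treat a strip along the boundary under Besov regularity.

That the logarithm cannot be dropped in the maximum norm was shown by Haverkamp [8], Blum/Lin/Rannacher [3] and Andreev [1] for $n=2$, and by Kopteva [11] for $n=3$. In the examples of [1, 11] it is generated by one exceptional node or one line of nodes. A free boundary may avoid such a set. By contrast, the meshes in (C) produce the logarithm on every regular free boundary, and those in (B) produce a loss in the integral over the free boundary.

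Three ideas are borrowed. The logarithm-free bound for the mean oscillation of the error is due to Durán [6]. The passage from bounded increments across scales to a square root of the logarithm follows Makarov's treatment of Bloch functions by dyadic martingales [12]. The error expansion in Section 4 is in the spirit of [3] and uses correctors as in periodic homogenization.

Section 2 expresses the position of $\Gamma_h$ through the error of the Ritz projection. Section 3 proves (A), and Section 4 constructs the meshes for (B) and (C).

## 2 The discrete active set

All meshes are conforming, and each simplex has diameter at most $Ch$ and contains a ball of radius $ch$. Constants $c,C>0$ may depend on these mesh constants, on $\Omega$, and on the fixed functions and sets under consideration. They do not depend on $h$, on the individual mesh, or on the exponent $s$. Throughout, $h$ lies below a threshold with the same dependence. We write
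$$L:=|\ln h|,\qquad a(v,w):=\int_\Omega\nabla v\cdot\nabla w\,dx,$$
and denote by $R_h$ the Ritz projection onto $Y_h$, so that $S_h=R_hS$. The following results are known.

**Proposition 2.1.** Let $v\in H^2(\Omega)\cap H_0^1(\Omega)$.

(i) $\|v-R_hv\|_0+h^{n/2}\|v-R_hv\|_\infty\le Ch^2\|v\|_2$, see [4]. In particular $\|S_hf\|_\infty\le C\|f\|_0$.

(ii) For $\Omega_1\Subset\Omega_2\Subset\Omega$ and $v\in W^{2,\infty}(\Omega_2)$, the interior estimate of Schatz/Wahlbin [14] gives
$$\|\nabla(v-R_hv)\|_{L^\infty(\Omega_1)}\le C\big(h\|v\|_{W^{2,\infty}(\Omega_2)}+\|v-R_hv\|_0\big).$$

(iii) $\|u^*-u_h^*\|_0\le Ch^2(\|u^*\|_0+\|z\|_0)$ with $C$ independent of $z,u_a,u_b$, see [9, Theorem 3.3].

Put $E:=h^{-2}(q-R_hq)$. Since $q_h-R_hq=-\frac1\alpha S_h(S_hu_h^*-Su^*)$, parts (i) and (iii) yield

$$\|q-q_h-h^2E\|_\infty=\|R_hq-q_h\|_\infty\le Ch^2.\tag{3}$$

**Theorem 2.2.** Let the problem be regular and let $\nu:=\nabla q/|\nabla q|$ on $\Gamma$. Then $\Gamma_h=\{x+d_h(x)\nu(x);\ x\in\Gamma\}$ with a function $d_h$ satisfying

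$$c|E(x)|-C\le h^{-2}|d_h(x)|\le C|E(x)|+C\qquad(x\in\Gamma).\tag{4}$$

Moreover,

$$\operatorname{dist}_H(\Gamma,\Gamma_h)=\|d_h\|_{L^\infty(\Gamma)},\qquad c\|d_h\|_{L^1(\Gamma)}\le|\mathcal A\triangle\mathcal A_h|\le C\|d_h\|_{L^1(\Gamma)}.\tag{5}$$

*Proof:* Choose a tubular neighbourhood $\{x+t\nu(x);\ x\in\Gamma,\ |t|<t_0\}\Subset\Omega$. Take $t_0$ so small that on each normal segment $q$ has slope in $[c,C]$ and stays away from the other bound. On the rest of $\bar\Omega$ the function $q$ stays away from both bounds. Since $q_h\to q$ uniformly, $\Gamma_h$ and $\mathcal A\triangle\mathcal A_h$ lie in the tube.

By Proposition 2.1(ii), (3) and an inverse estimate, $|\nabla(q-q_h)|\le Ch$ in the tube. Hence $t\mapsto q_h(x+t\nu(x))$ has slopes in $[c/2,2C]$. It takes the value $q(x)$ at exactly one point $t=d_h(x)$, and $|d_h(x)|$ is comparable to $|q(x)-q_h(x)|$. Together with (3) this proves (4).

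Up to a null set, $\mathcal A\triangle\mathcal A_h$ is the union of the normal segments from $x$ to $x+d_h(x)\nu(x)$. The latter point has distance $|d_h(x)|$ from $\Gamma$. This gives (5). $\square$

**Remark 2.3.** The proof also applies to $n=1$. There $R_h$ is nodal interpolation, so $E$ is bounded near $\Gamma$ and $d_h=\mathcal O(h^2)$. Quadratic convergence thus holds in the dimension in which it was observed.

## 3 Error estimates on hypersurfaces

In this section $v\in H^2(\Omega)\cap H_0^1(\Omega)\cap W^{2,\infty}_{\rm loc}(\Omega)$ is arbitrary and $E:=h^{-2}(v-R_hv)$. Fix a compact set $K\subset\Omega$ and $r_0>0$ with $\operatorname{dist}(K,\partial\Omega)>5r_0$. By Proposition 2.1,

$$\|E\|_0\le C,\qquad|\nabla E|\le C/h\quad\text{within distance }4r_0\text{ of }K.\tag{6}$$

Let $E_{x,r}$ be the mean of $E$ over the ball $B(x,r)$. Let $\Phi$ be the fundamental solution of $-\Delta$, and fix $\chi\in C_c^\infty(B(0,3r_0))$ with $\chi=1$ on $B(0,2r_0)$.

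**Lemma 3.1.** Let $x\in K$ and $r\le r_0$. For every $\phi\in H^2(\Omega)$ supported in $B(x,3r_0)$,

$$\Big|\int_\Omega E\,\Delta\phi\Big|\le C\|D^2\phi\|_{L^1}.\tag{7}$$

Furthermore,

$$\int_{B(x,r)}|E-E_{x,r}|\le Cr^n.\tag{8}$$

*Proof:* The Scott–Zhang interpolant [15] $\phi_h\in Y_h$ is supported in $B(x,4r_0)$ and satisfies $\|\nabla(\phi-\phi_h)\|_{L^1}\le Ch\|D^2\phi\|_{L^1}$. Galerkin orthogonality gives $\int E\Delta\phi=-a(E,\phi-\phi_h)$, so (7) follows from (6).

Let $g$ be supported in $B(x,r)$ with $|g|\le r^{-n}$ and $\int g=0$, and put $w:=\Phi*g$. Then $\|D^2w\|_{L^2(\mathbb R^n)}=\|g\|_0\le Cr^{-n/2}$, and
$$|D^kw(y)|\le Cr|y-x|^{1-n-k}\qquad(|y-x|\ge2r,\ k=0,1,2).$$
Thus $\phi:=\chi(\cdot-x)w$ satisfies $\|D^2\phi\|_{L^1}\le C$ and $|\Delta\phi+g|\le C$. From (6) and (7) we get $|\int Eg|\le C$. To obtain (8), take $g=\frac12r^{-n}(\sigma-\sigma_{x,r})$ on $B(x,r)$, where $\sigma=\operatorname{sign}(E-E_{x,r})$. $\square$

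By (8), and by $\|E\|_0\le C$ for radii comparable to $r_0$, the means over nearby balls of comparable radii differ by a bounded amount. Repeated doubling of the radius gives

$$|E_{x,r}-E_{\tilde x,\tilde r}|\le C\big(1+\ln(r/\tilde r)\big)\qquad(x,\tilde x\in K,\ |x-\tilde x|\le Cr,\ \tilde r\le r\le r_0).\tag{9}$$

By (6) we have $|E_{x,r_0}|\le C$ and $|E(x)-E_{x,h}|\le C$. Hence (9) contains the familiar bound

$$\|E\|_{L^\infty(K)}\le CL.\tag{10}$$

Now let $K=\Sigma$ be a compact $C^2$ hypersurface without boundary. Cover it by finitely many patches $X(Q_0)$. In suitable Cartesian coordinates $y=(y',y_n)$ each patch has the form $X(y')=(y',f(y'))$, where $Q_0\subset\mathbb R^{n-1}$ is a sufficiently small open cube and $f\in C^2(\bar Q_0)$. On $Q_0$ we use the measure
$$d\mu:=(1+|\nabla f|^2)\,dy'.$$
For a cube $Q\subset Q_0$ let $m_Q$ be the $\mu$-mean of $E\circ X$ over $Q$. The next lemma says that surface means and volume means agree up to a bounded amount.

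**Lemma 3.2.** If $Q$ has side length $r$ and $x\in X(Q)$, then $|m_Q-E_{x,r}|\le C$.

*Proof:* Let $\tilde Q\subset Q$ be a cube of side length $\rho$, let $\tilde x\in X(\tilde Q)$, and let $g\in C_c^2(\tilde Q)$ satisfy $|D^kg|\le C\rho^{-k}$ for $k\le2$. We first show

$$\Big|\int(E\circ X-E_{\tilde x,\rho})\,g\,d\mu\Big|\le C\rho^{n-1}.\tag{11}$$

Take $\theta\in C_c^\infty(-1,1)$ equal to $1$ near $0$. Let $\psi_\epsilon$ be the convolution of $t\mapsto\max(t,0)\,\theta(t/\rho)$ with a mollifier $\varrho_\epsilon$, $\epsilon<\rho$. Put $\xi(y):=y_n-f(y')$ and $\phi(y):=g(y')\psi_\epsilon(\xi(y))$. This function is supported in $B(\tilde x,C\rho)$, and
$$D^2\phi=g\,\varrho_\epsilon(\xi)\,\nabla\xi\,\nabla\xi^t+\mathcal O(\rho^{-1}).$$
Hence $\|D^2\phi\|_{L^1}\le C\rho^{n-1}$. Since $\int\Delta\phi=0$, estimate (7) gives $|\int(E-E_{\tilde x,\rho})\Delta\phi|\le C\rho^{n-1}$. By (8) and (9), the term $\mathcal O(\rho^{-1})$ contributes at most $C\rho^{n-1}$ to this integral. Because $|\nabla\xi|^2=1+|\nabla f|^2$, the other contribution tends to the integral in (11) as $\epsilon\to0$. This proves (11).

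Now take a Whitney partition of unity $1_Q=\sum_ig_i$. Each $g_i$ is a function as above, with side length $\rho_i$, and at most $C2^{k(n-2)}$ of the $\rho_i$ are comparable to $2^{-k}r$. From (9) and (11),
$$\Big|\int_Q(E\circ X-E_{x,r})\,d\mu\Big|\le C\sum_i\rho_i^{n-1}\big(1+\ln(r/\rho_i)\big)\le Cr^{n-1}.\qquad\square$$

**Theorem 3.3.** For $t>0$ and $1\le s\le\infty$,

$$\mathcal H^{n-1}\{x\in\Sigma;\ |E(x)|>t\sqrt L\}\le Ce^{-ct^2},\qquad\|E\|_{L^s(\Sigma)}\le C\sqrt{L\min(s,L)}.\tag{12}$$

Moreover, uniformly for small $r>0$,

$$\|x\mapsto E_{x,r}\|_{L^s(\Sigma)}\le C\|E\|_{L^s(\Sigma)}+C.\tag{13}$$

*Proof:* It suffices to treat one patch. Let $M_k$ equal $m_Q$ on each dyadic subcube $Q$ of $Q_0$ of generation $k$. Then $(M_k)$ is a martingale with respect to the normalized measure $\mu$. Lemma 3.2, (6) and (9) give $|M_0|\le C$ and $|M_{k+1}-M_k|\le C$.

Take $k=\lceil\log_2(1/h)\rceil$. Then $|E\circ X-M_k|\le C$ by (6). Azuma's inequality [2] for martingales with increments bounded by $C$ states that
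$$\mu\{|M_k-M_0|>t\}\le2\mu(Q_0)\exp\big(-t^2/(2C^2k)\big).$$
This proves the first estimate in (12). Integration gives $\|E\|_{L^s(\Sigma)}\le C\sqrt{sL}$, and (10) covers the range $s\ge L$.

For (13) choose the generation $k$ whose cubes have side length comparable to $r$. Then $|E_{X(y'),r}-M_k(y')|\le C$ by Lemma 3.2 and (9). Conditional expectation is a contraction in $L^s(\mu)$, and the claim follows. $\square$

The choice $v=q$, $\Sigma=\Gamma$ and Theorem 2.2 now give the upper bounds.

**Corollary 3.4.** For every regular problem and $1\le s\le\infty$,
$$\|d_h\|_{L^s(\Gamma)}\le Ch^2\sqrt{L\min(s,L)}.$$
By (5), the cases $s=1$ and $s=\infty$ are statement (A).

## 4 Realization of the rates

We first compute how the splitting of faces changes the error. The resulting formula is then applied to a random choice of faces for (B) and to a self-similar choice for (C).

### 4.1 Split meshes and an error expansion

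Fix any triangulation $\tau$ of $\Omega$ and call its elements macro simplices. For $1/h\in\mathbb N$ let $\tau_h^0$ be its uniform (edgewise) subdivision, in which each edge is cut into $1/h$ parts [7].

On a macro simplex $T$ this mesh coincides with $o+h\mathcal K$. Here $o$ is a vertex of $T$, and $\mathcal K$ is a linear image of the Kuhn triangulation of $\mathbb R^n$. Recall that the Kuhn simplices have vertices $p_0\in\mathbb Z^n$ and $p_i=p_{i-1}+e_{\pi(i)}$, $i=1,\dots,n$, with $\pi$ a permutation. The vertices of $\mathcal K$ form a lattice $\Lambda$, and $\mathcal K$ is $\Lambda$-periodic. Let $Z$ be a period cell and $\langle\cdot\rangle$ the mean over $Z$.

To *split* an $(n-1)$-dimensional face $F$ means to insert its barycentre $x_F$ as a node and to divide each of the two adjacent simplices into $n$ simplices. This adds one hat function $b_F$ to the finite element space. A *split mesh* arises from $\tau_h^0$ by splitting some interior faces, at most one per simplex. All split meshes are quasi-uniform with constants depending only on $\tau$.

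The faces of $\mathcal K$ fall into $J=(n+1)!/2$ classes under translation by $\Lambda$. We call these classes *colours* and choose representatives $F_1,\dots,F_J$. No simplex has two faces of the same colour, since no two of its faces are parallel.

For a symmetric matrix $H$ let $w_H$ be the nodal interpolation error of $y\mapsto\frac12y^tHy$ on $\mathcal K$. It is a $\Lambda$-periodic function. Define

$$\lambda_j(H):=\int\nabla w_H\cdot\nabla b_{F_j},\qquad\beta_j:=\int|\nabla b_{F_j}|^2,\qquad\ell_j:=\frac{\lambda_j}{\sqrt{\beta_j|Z|}},\qquad k_j(y):=\ell_j\big(D^2\Phi(y)\big).$$

The kernels $k_j$ are even, smooth away from $0$, and homogeneous of degree $-n$.

**Lemma 4.1.** For every $H\ne0$ there is a colour $j$ with $\ell_j(H)\ne0$. No kernel $k_j$ vanishes identically.

*Proof:* Let $\sigma_j(H)$ be the jump of the normal derivative of the interpolant across $F_j$. The distribution $\Delta w_H$ consists of the constant $\operatorname{tr}H$ and of the surface densities $-\sigma_j(H)$ on the faces of colour $j$. Every simplex has volume $|Z|/n!$, so $\int b_{F_j}=|Z|/J$. Also $\int_{F_j}b_{F_j}=|F_j|/n$. Integration by parts gives

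$$\lambda_j(H)=\frac{|F_j|}{n}\sigma_j(H)-\frac{|Z|}{J}\operatorname{tr}H.\tag{14}$$

By periodicity $\Delta w_H$ has mean zero, that is, $\sum_j|F_j|\sigma_j(H)=|Z|\operatorname{tr}H$. Therefore
$$\sum_j\lambda_j(H)=\Big(\frac1n-1\Big)|Z|\operatorname{tr}H.$$
Suppose all $\lambda_j(H)$ vanish. Since $n\ge2$, we get $\operatorname{tr}H=0$, and then all jumps vanish by (14). The interpolant is then affine, which forces $H=0$.

For the second claim let $F_j$ be opposite to the vertex $p_i$ of a simplex $p_0,\dots,p_n$, numbered as above. The neighbour across $F_j$ has the further vertex $p_{i-1}+p_{i+1}-p_i$, with indices modulo $n+1$. Hence $\sigma_j(H)$ is a nonzero multiple of
$$(p_{i-1}-p_i)^tH(p_{i+1}-p_i).$$
This functional is not zero, but it vanishes at $H=ee^t$ for $e\perp p_{i-1}-p_i$. So it is not a multiple of the trace, and by (14) neither is $\lambda_j$. The matrices $D^2\Phi(y)$, $y\ne0$, span the trace-free symmetric matrices. Thus $k_j\not\equiv0$. $\square$

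Set $\delta:=h^{1/5}$.

**Definition 4.2.** A *pattern* is a finite family $\mathcal B$ of disjoint open balls of radii at least $\delta$. Each $B\in\mathcal B$ lies in a macro simplex and carries one of its colours $j(B)$. The split mesh $\tau_h(\mathcal B)$ is obtained by splitting, for each $B$, all faces of colour $j(B)$ whose two adjacent simplices lie in $B$.

The fraction of split simplices is at most a constant times the total volume of the pattern.

**Proposition 4.3.** Let $v\in H^2(\Omega)\cap H_0^1(\Omega)\cap C^{2,\gamma}_{\rm loc}(\Omega)$ with $\gamma>0$. Let $K$ be a compact subset of a macro simplex $T$ with $\operatorname{dist}(K,\partial T)>5r_0$. For every pattern $\mathcal B$, the error $E=h^{-2}(v-R_hv)$ on $\tau_h(\mathcal B)$ satisfies $|E_{x,\delta}+W(x)|\le C$ for $x\in K$, where

$$W(x):=\sum_{B\in\mathcal B}\ell_{j(B)}\big(D^2v(x)\big)\int_{B\cap\{\delta<|y-x|<r_0\}}k_{j(B)}(y-x)\,dy.\tag{15}$$

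The constant does not depend on $\mathcal B$.

*Proof: Step 1: correctors.* For symmetric $G$ put $w_G^0:=w_G$ and
$$w_G^j:=w_G-\frac{\lambda_j(G)}{\beta_j}\sum_{F\text{ of colour }j}b_F\qquad(j=1,\dots,J).$$
With $\ell_0:=0$ we have

$$\langle\nabla w_H\cdot\nabla w_G^j\rangle=\langle\nabla w_H\cdot\nabla w_G\rangle-\ell_j(H)\ell_j(G).\tag{16}$$

Moreover,

$$\int\nabla w_G^j\cdot\nabla\varphi=0\tag{17}$$

if $\varphi=b_F$ with $F$ of colour $j$, or if $\varphi$ is a hat function of $\mathcal K$. The first case holds by construction. The second holds because $w_G^j$ is periodic and the $\Lambda$-translates of $\varphi$ sum to $1$.

*Step 2: the test function.* Let $\varrho_\delta$ be a radial mollifier supported in $B(0,\delta)$, and set $\phi(y):=\chi(y-x)(\Phi*\varrho_\delta)(y-x)$. Then $\phi=\Phi(\cdot-x)$ for $\delta<|y-x|<r_0$, and
$$|D^k\phi(y)|\le C(\delta+|y-x|)^{2-n-k}\qquad(k=2,3).$$
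The function $\Delta\phi+\varrho_\delta(\cdot-x)$ is uniformly bounded. So (6) and (8) give

$$a(E,\phi)=E_{x,\delta}+\mathcal O(1).\tag{18}$$

Let $I$ be nodal interpolation on $\tau_h^0$, and define
$$\zeta:=\phi-I\phi-h^2\sum_{F\text{ split}}\frac{\lambda_{j(F)}(D^2\phi(x_F))}{\beta_{j(F)}}\,b_F.$$
Then $\phi-\zeta\in Y_h$ and $|\nabla\zeta(y)|\le Ch(\delta+|y-x|)^{-n}$. Galerkin orthogonality gives

$$h^2a(E,\phi)=a(v-Iv,\zeta)+a(Iv-R_hv,\zeta).\tag{19}$$

Let $j(y)$ be the colour of the ball containing $y$, and $j(y):=0$ outside the balls. Call a point *good* if its distance from all spheres $\partial B$ exceeds $C_1h$, where $C_1$ is a large constant depending on $\tau$. Within distance $C_1h/2$ of a good point $\bar y\in B(x,4r_0)$, Taylor's formula gives

$$\nabla\zeta(y)=h\,\big(\nabla w^{j(\bar y)}_{D^2\phi(\bar y)}\big)\Big(\frac{y-o}h\Big)+\mathcal O(h^2\delta^{-n-1}).\tag{20}$$

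The balls are disjoint and their radii $r_B$ are at least $\delta$. The points within distance $\mathcal O(h)$ of the spheres therefore have measure at most $Ch\sum_Br_B^{n-1}\le Ch/\delta$.

*Step 3: the second term in (19).* Expand $Iv-R_hv\in Y_h$ in the basis formed by the hat functions of $\tau_h^0$ and the functions $b_F$. By (10), applied on a larger compact set, the coefficients near $\operatorname{supp}\zeta$ are $\mathcal O(h^2L)$.

If the node of a basis function $\varphi$ is good, then (17) and (20) give $|a(\varphi,\zeta)|\le Ch^{n+1}\delta^{-n-1}$. For the remaining $\mathcal O(h^{1-n}/\delta)$ nodes we have $|a(\varphi,\zeta)|\le Ch^n\delta^{-n}$. Since $n\le3$,
$$|a(Iv-R_hv,\zeta)|\le Ch^3L\,\delta^{-n-1}\le Ch^2.$$

*Step 4: the first term in (19).* With $H:=D^2v(x)$ we have, on $\operatorname{supp}\zeta$,
$$\nabla(v-Iv)(y)=h(\nabla w_H)\Big(\frac{y-o}h\Big)+\mathcal O\big(h(h+|y-x|)^\gamma\big).$$
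The remainder contributes at most $Ch^2\int_\Omega(\delta+|y-x|)^{\gamma-n}dy\le Ch^2$.

Integrate the leading term over the period cells of $h\Lambda$. On cells consisting of good points use (20) and (16). The other cells have total measure $\mathcal O(h/\delta)$, and the integrands are $\mathcal O(h^2\delta^{-n})$ there. Both errors amount to $\mathcal O(h^3\delta^{-n-1})$. We obtain
$$h^{-2}a(v-Iv,\zeta)=\int\Big(\langle\nabla w_H\cdot\nabla w_{D^2\phi(y)}\rangle-\ell_{j(y)}(H)\,\ell_{j(y)}\big(D^2\phi(y)\big)\Big)dy+\mathcal O(1).$$
The first summand is a fixed linear function of $D^2\phi(y)$. Its integral vanishes because $\phi$ has compact support. Outside $\{\delta<|y-x|<r_0\}$ the integral of $|D^2\phi|$ is bounded. The right-hand side thus equals $-W(x)+\mathcal O(1)$, and (18), (19) complete the proof. $\square$

The following observation is the reason why no regular problem escapes the lower bounds.

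**Lemma 4.4.** For every regular problem there is a point $x_0\in\Gamma$ in the interior of a macro simplex such that $D^2q(x_0)\ne0$, and such that near $x_0$ the set $\Gamma$ is a $C^2$ graph $y_n=f(y')$ with $|\nabla f|<1$ in the standard coordinates.

*Proof:* Take a point of $\Gamma$ farthest from $-Re_n$, with $R$ large. There the normal is almost parallel to $e_n$ and the second fundamental form is definite. Both properties persist on a neighbourhood in $\Gamma$, and on it $D^2q\ne0$. A hyperplane meets this neighbourhood in a relatively closed, nowhere dense set. So the finitely many faces of $\tau$ do not cover it. $\square$

### 4.2 Meshes adapted to a given problem

**Theorem 4.5.** Let the problem be regular. For every $s\in[1,\infty]$ and every small $h$ with $1/h\in\mathbb N$ there is a split mesh on which
$$\|d_h\|_{L^s(\Gamma)}\ge ch^2\sqrt{L\min(s,L)}.$$
The fraction of split simplices is $\mathcal O(h^{1/10})$. By (5), the case $s=1$ is statement (B).

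*Proof:* By Hölder's inequality we may assume $s\le L$. Take $x_0$ from Lemma 4.4. By Lemma 4.1 there are a colour $j$ with $\ell_j(D^2q(x_0))\ne0$ and a unit vector $\omega$ with $k_j(\omega)\ne0$ and $\omega\cdot\nu(x_0)\ne0$. On a small compact neighbourhood $\Gamma'\subset\Gamma$ of $x_0$ we have $|\ell_j(D^2q)|\ge c$ and $|\omega\cdot\nu|\ge\beta$ for some $\beta\in(0,1]$. Fix $\kappa\le\beta/8$ such that $|k_j|\ge c$ on $B(\omega,4\kappa)$.

Consider the radii $r_i=(\beta/5)^i$ lying in $[\delta/\kappa,\sqrt\delta]$. Their number $m$ is comparable to $L$. For each such $i$ let $\mathcal P_i$ be a maximal $3\kappa r_i$-separated subset of $\Gamma'$, and form the balls
$$B(p+r_i\omega,\kappa r_i),\qquad p\in\mathcal P_i,$$
all of colour $j$. Balls with the same $i$ are disjoint. For small $h$ their points have distance between $\beta r_i/2$ and $2r_i$ from $\Gamma$, so balls with different $i$ are disjoint as well. Every subfamily is therefore a pattern, of volume $\mathcal O(\sqrt\delta)$.

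Let $\mathcal B$ contain each ball independently with probability $1/2$. For $x\in\Gamma'$ and $v=q$, the sum (15) takes the form
$$W(x)=\sum_B(1+\epsilon_B)\,c_B(x)$$
with independent symmetric signs $\epsilon_B$. For each $i$ there is $p\in\mathcal P_i$ with $|p-x|\le3\kappa r_i$. Its ball lies in $x+r_iB(\omega,4\kappa)$, hence in $\{\delta<|y-x|<r_0\}$. By homogeneity of $k_j$ this ball has $|c_B(x)|\ge c$. So at least $m$ coefficients are bounded away from zero.

Put $k:=\lfloor\min(s,m)\rfloor$ and form $k$ disjoint groups, each containing $\lfloor m/k\rfloor$ of these coefficients. By the Paley–Zygmund inequality and symmetry, the sum of $\epsilon_Bc_B(x)$ over a group exceeds $c\sqrt{m/k}$ with probability at least an absolute constant $p_*>0$. The sum over all remaining balls is nonnegative with probability at least $1/2$. These events are independent. Replacing $W(x)$ by $-W(x)$ if necessary, we may assume $\sum_Bc_B(x)\ge0$. Thus $|W(x)|\ge c\sqrt{mk}$ with probability at least $p_*^k/2$. Since $k\le s$,
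$$\big(\mathbb E|W(x)|^s\big)^{1/s}\ge c\sqrt{sL}\qquad(x\in\Gamma').$$

By Fubini's theorem some realization has $\|W\|_{L^s(\Gamma')}\ge c\sqrt{sL}$. On the corresponding mesh, Proposition 4.3, (13) and (4) give $h^{-2}\|d_h\|_{L^s(\Gamma)}\ge c\sqrt{sL}-C$. For small $h$ this is the assertion. $\square$

### 4.3 One sequence of meshes for all regular problems

A mesh chosen without knowledge of $\Gamma$ must place its perturbations where $\Gamma$ cannot avoid them. They must also be sparse enough not to cancel each other. The next lemma provides both properties.

**Lemma 4.6.**

(i) For every integer $N\ge2$ there are a real sequence $(\theta_k)_{k\in\mathbb Z}$ and $M\in\mathbb N$ with the following property. For all $\sigma,t\in\mathbb R$, any $M$ consecutive integers contain a $k$ with $\operatorname{dist}(\theta_k-\sigma k-t,\mathbb Z)\le1/N$.

(ii) For every $\epsilon\in(0,1)$ there are $\rho>0$ and a finite $4\rho$-separated set $\mathcal P$, whose points carry colours in $\{1,\dots,J\}$, such that $B(p,\rho)\subset B(0,1)$ and

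$$\sum_{\tilde p\in\mathcal P\setminus\{p\}}\rho^n|p-\tilde p|^{-n}\le2\tag{21}$$

for all $p\in\mathcal P$. Moreover, for every affine $f:\mathbb R^{n-1}\to\mathbb R$ with $|f(0)|\le1/4$ and $|\nabla f|\le1$, each colour contains a point $p$ with $|p_n-f(p')|\le\epsilon\rho/8$.

*Proof:* (i) Concatenate $N$ arithmetic progressions of $N+1$ terms each, with differences $1/N,2/N,\dots,1$, and extend the result periodically. Let $M:=2N(N+1)$. Any $M$ consecutive indices contain each progression in full. Along one of them, $\theta_k-\sigma k-t$ makes $N$ steps whose size modulo $1$ lies in $[1/N,2/N]$. It therefore comes within $1/N$ of an integer.

(ii) Apply (i) with $N\ge32/\epsilon$ and put $\rho:=(4JM)^{-4}$. For $k=1,\dots,JM$, the $k$-th column of $\mathcal P$ consists of the points with
$$p'=\frac{k}{4JM}\,e_1,\qquad p_n\in4\rho(\theta_k+\mathbb Z),\qquad|p_n|\le\frac34,$$
and it has colour $\lceil k/M\rceil$. The separation and the inclusion in $B(0,1)$ are clear.

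In (21) the column of $p$ contributes at most $2\sum_{i\ge1}(4i)^{-n}\le1$. The other columns contain at most $JM/\rho$ points and contribute at most $JM(4JM)^n\rho^{n-1}\le1$.

Finally, the value of $f$ at the $k$-th column is affine in $k$ and has modulus at most $1/2$. By (i), each colour contains a point with $|p_n-f(p')|\le4\rho/N\le\epsilon\rho/8$. $\square$

**Theorem 4.7.** There is a sequence of split meshes $(\tau_h)_{1/h\in\mathbb N}$, depending only on $\tau$, with the following properties.

(i) The fraction of split simplices is $\mathcal O(h^\eta)$ for some $\eta>0$.

(ii) Let $v$ be as in Proposition 4.3, and let $x_0$ be an interior point of a macro simplex with $D^2v(x_0)\ne0$. Let $y_n=f(y')$ be a $C^2$ graph through $x_0$ with $|\nabla f|\le1$. Then there are points $x_h\to x_0$ on the graph such that $E=h^{-2}(v-R_hv)$ satisfies $|E_{x_h,\delta}|\ge cL$ for small $h$.

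*Proof:* The pattern is built separately in each macro simplex $T$.

*Step 1: constants.* Each $k_j$ has mean zero on the unit sphere and is not identically zero. Choose unit vectors $\omega_j$ and constants $\kappa\in(0,1/4]$, $c_0,C_0>0$ such that, for all $j$,
$$k_j\ge c_0\ \text{ on }B(\omega_j,2\kappa),\qquad|k_j(y)|\le C_0|y|^{-n}.$$
Put $c_1:=c_0|B(0,\kappa)|$ and $C_2:=2^{n+1}C_0|B(0,1)|$. Fix $m\in\mathbb N$ with

$$c_1m\ge4C_2+2,\tag{22}$$

and let $\epsilon:=2^{-m}\kappa$. Take $\rho$ and $\mathcal P$ from Lemma 4.6(ii), together with the $N$, $M$ and $(\theta_k)$ used in its proof.

*Step 2: the pattern.* Put $R_0:=1/L$. The *cells* of generation $0$ are those balls of radius $R_0$ with centres
$$4R_0\,(k_1,\dots,k_{n-1},k_n+\theta_{k_1}),\qquad k\in\mathbb Z^n,$$
which lie in $T$. Later generations are defined recursively.

- A cell $B(\xi,R)$ of generation $g-1$ contains the disjoint *boxes* $B(\xi+Rp,\rho R)$, $p\in\mathcal P$. These have generation $g$ and the colour of $p$.
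- A box $B(\xi,r)$ of generation $g$ and colour $j$ contains the cell $B(\xi,\epsilon r)$ and the *chain* of balls
$$B(\xi+2^{-i}r\omega_j,\ 2^{-i}\kappa r),\qquad i=1,\dots,m.$$
The cell and the chain have generation $g$ and colour $j$. These $m+1$ balls are disjoint because $\kappa\le1/4$.

Cells of generation $g$ have radius $R_g=(\epsilon\rho)^gR_0$, which is also the smallest radius in a chain of that generation. Let $g^*$ be the largest $g$ with $R_g\ge\delta$. Then $g^*\ge cL$ for small $h$.

Let $\mathcal B$ consist of the balls of all chains with $g^*/2<g\le g^*$. This is a pattern, and we set $\tau_h:=\tau_h(\mathcal B)$. For the finitely many $h$ for which the construction is void, take $\tau_h^0$. The cells of generation $g$ have total volume at most $\epsilon^{ng}|T|$, and $\mathcal B$ lies in those of generation $\lfloor g^*/2\rfloor$. This proves (i).

*Step 3: choice of the point.* Let $j$ maximize $|\ell_j(D^2v(x_0))|$. By Lemma 4.1, for $x$ near $x_0$,

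$$|\ell_j(D^2v(x))|\ge c,\qquad|\ell_i(D^2v(x))|\le2|\ell_j(D^2v(x))|\quad\text{for all colours }i.\tag{23}$$

Say that the graph *crosses* a cell $B(\xi,R)$ if $|f(\xi')-\xi_n|\le R/4$.

On $M$ consecutive columns of generation $0$ next to $x_0$, the function $f$ is affine up to $\mathcal O(R_0^2)$. By Lemma 4.6(i), one of the centres has vertical distance at most $4R_0/N+\mathcal O(R_0^2)\le R_0/4$ from the graph. So the graph crosses a cell $D_0$ of generation $0$ within distance $CR_0$ of $x_0$.

Suppose the graph crosses a cell $B(\xi,R)$ with $R\le R_0$. Over this cell $f$ differs from its tangent at $\xi'$ by at most $CR^2$, which is below $\epsilon\rho R/8$ for small $h$. By Lemma 4.6(ii), the graph crosses a cell of the next generation which lies in $B(\xi,R)$ and has colour $j$.

We obtain crossed cells $D_0\supset D_1\supset\dots\supset D_{g^*}$, where $D_1,\dots,D_{g^*}$ have colour $j$. Let $x=x_h$ be a point of the graph in $D_{g^*}$.

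*Step 4: evaluation of (15).* Consider the chain in the box $B(\xi,r)$ around $D_g$, where $g^*/2<g\le g^*$. Since $|x-\xi|<\epsilon r$, its $i$-th ball lies in $x+2^{-i}rB(\omega_j,2\kappa)$. In particular it lies in $\{\delta<|y-x|<r_0\}$. By homogeneity, the integral of $k_j(\cdot-x)$ over this ball is at least $c_1$. The integrals over all these chains add up to at least $c_1mg^*/2$.

Every other ball that enters (15) is of one of two kinds.

- For some $g\le g^*$ it lies in a box of $D_{g-1}$ other than the box around $D_g$. Let these two boxes correspond to $\tilde p$ and $p$ in $\mathcal P$. On the first box $|y-x|\ge R_{g-1}|p-\tilde p|/2$. By (21), for each $g$ the integral of $C_0|y-x|^{-n}$ over all such boxes is at most $C_2$.
- It lies in a cell of generation $0$ other than $D_0$. There $|y-x|\ge2R_0$, so the integral of $C_0|y-x|^{-n}$ over all these cells is at most $C\ln L$.

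The balls of the pattern are disjoint. With (22) and (23) we conclude that
$$|W(x)|\ge|\ell_j(D^2v(x))|\Big(\tfrac12c_1mg^*-2C_2g^*-C\ln L\Big)\ge c\,(g^*-C\ln L).$$
For small $h$ the right-hand side is at least a positive multiple of $L$. Proposition 4.3 now gives (ii). $\square$

**Corollary 4.8.** On the meshes of Theorem 4.7 every regular problem satisfies
$$\operatorname{dist}_H(\Gamma,\Gamma_h)\ge ch^2|\ln h|,\qquad\|u^*-u_h^*\|_\infty\ge ch^2|\ln h|$$
for small $h$. This is statement (C).

*Proof:* Apply Theorem 4.7 to $v=q$, with the point $x_0$ and the graph from Lemma 4.4. By (13) with $s=\infty$ we get $\|E\|_{L^\infty(\Gamma)}\ge cL$. The first estimate follows from (4) and (5).

Close to $x_0$ there is a point $x_1$ with $u_a<q(x_1)<u_b$ and $D^2q(x_1)\ne0$. On a fixed neighbourhood of $x_1$ we have $u^*-u_h^*=q-q_h$ for small $h$. Apply Theorem 4.7 to the horizontal hyperplane through $x_1$. It shows that $\sup|E|\ge cL$ on this neighbourhood, and (3) gives the second estimate. $\square$

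Thus, in two dimensions, no further smoothness of the target removes the factor $|\ln h|$ from the maximum norm estimate in [9, Theorem 3.6 and Remark 3.7].

It remains to show that the meshes in (B) cannot be chosen independently of the problem.

**Proposition 4.9.** For every quasi-uniform sequence of meshes there is a regular problem with
$$\liminf_{h\to0}\,h^{-2}|\mathcal A\triangle\mathcal A_h|<\infty.$$

*Proof:* Start from any regular problem. For $|t|\le t_1$ consider the bounds $u_a+t$, $u_b+t$ and the target
$$z_t:=z+S(u_t-u^*),\qquad u_t:=P_{[u_a+t,\,u_b+t]}\,q.$$
Since $Su_t-z_t=Su^*-z$, the optimality condition (2) shows that $u_t$ is the optimal control and that $q$ does not depend on $t$. Hence neither does $E$. For small $t_1$ all these problems are regular.

Estimate (3) holds uniformly in $t$. A point $x$ can therefore belong to $\mathcal A^t\triangle\mathcal A_h^t$ only if $t$ lies within $Ch^2(1+|E(x)|)$ of $q(x)-u_a$ or of $q(x)-u_b$. Consequently
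$$\int_{-t_1}^{t_1}|\mathcal A^t\triangle\mathcal A_h^t|\,dt\le Ch^2\int_\Omega(1+|E|)\,dx\le Ch^2.$$
By Fatou's lemma almost every $t$ gives a problem with the required property. $\square$
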